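\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Sl}{\mathcal{S}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CrossOut}{\textsc{CrossOut}\xspace}
\newcommand{\SARW}{\textsc{SARW}\xspace}
\newcommand{\MaxEntropy}{\textsc{MaxEntropy}\xspace}

\title{A sharp threshold for faithful autocomplete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The succession matrix of a preference profile records how often each candidate name directly follows each other one. The known fast methods for turning this matrix back into ballots distort it, and the known faithful method does not scale. We show when speed and fidelity can be had together. Call a partition of the candidates into slates {\em light} if no rival slate is likelier than the start/stop symbol to follow a candidate, or to precede one. For light partitions we give a self-avoiding walk with closed-form transition probabilities that crosses out slates at random and reproduces the matrix exactly. Applied recursively, it reduces any succession matrix to canonical pieces. If these have at most $b$ of the $m$ candidates, then after $2^{O(b)}$ times polynomial preprocessing, exactly faithful ballots cost $O(m^2)$ operations each. The threshold is sharp: if rival slates may exceed the start/stop symbol by a factor $1+\epsilon$, faithful generation is NP-hard already for pieces of size two. Finally, we compare the entropy of the walk to the maximum possible and give an application to heavy paths in Eulerian digraphs.
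\end{abstract}

\section{Introduction}

The {\em succession matrix} $M$ of a preference profile, introduced by Duchin and Tapp~\cite{DT}, gives the probability that one candidate name is directly followed by another on a ballot, with a symbol $\star$ marking both ends. A random walk driven by $M$ produces strings with exactly the right succession frequencies. These strings can repeat a name, however, and ballots cannot.

This raises two questions:
\begin{itemize}
    \item Which matrices are the succession matrix of some profile? \quad and
    \item Given such a matrix, can we quickly generate ballots that reproduce it?
\end{itemize}
Duchin and Tapp find a tradeoff on the second question. Their five random-walk rules are fast, but they prove that each one inflates every stopping weight, under a hypothesis met by all 1070 Scottish elections in their data. Their \MaxEntropy method reproduces $M$, but they report that it becomes intractable at moderate numbers of candidates.

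We show that the tradeoff is governed by a comparison between $\star$ and its competitors. Write $y_{ij}$ for the share of ballots on which $j$ directly follows $i$, which can be computed from $M$. The simplest case of our result says that whenever
\begin{equation}\label{E:simple}
y_{ij}\le \min(y_{i\star},\,y_{\star j})\qquad\text{for all candidates } i,j,
\end{equation}
the matrix comes from a profile, and an explicit walk reproduces it with no error and no fitting. The walk has one unusual feature: from time to time it crosses a name off the list {\em without} ranking it. The crossing-out rates are chosen to cancel the bias that self-avoidance creates.

Real voters often rank running mates one after another, which violates~\eqref{E:simple}. The general theorem therefore places no condition on successions within a slate. The slates need not be supplied, since every matrix determines its own. On the other side, relaxing the comparison with $\star$ by any factor greater than one makes both questions NP-hard.

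\subsection{Related work}

Synthetic profiles are the standard input for experiments in computational social choice~\cite{guide}, and stop symbols were used to model ballot length in~\cite{AU}. The succession framework is from~\cite{DT}, where it is observed that all of the random-walk rules are faithful when the candidate graph is acyclic. That paper does not characterize succession matrices or prove computational lower bounds. For complete ballots, our first question asks about membership in a traveling salesman polytope, a kind of problem shown to be NP-complete by Papadimitriou and Yannakakis~\cite{PY}. Maximum-entropy computation is likewise known to be tied to counting~\cite{SV}. Hardness for unrestricted matrices is thus to be expected, and the issue is where it begins.

The closest mathematical work concerns paths in graphs. When the $y_{ij}$ are symmetric and all nonzero entries are equal, a profile realizing them follows from Li's perfect path double cover theorem~\cite{Li}; see also the heavy path theorem of Frieze, McDiarmid, and Reed~\cite{FMR}. Directed versions go back to conjectures of Bollob\'as and Scott~\cite{BS}, on which Knierim et al.~\cite{KLMN} made progress using self-avoiding walks. Recently Mubayi and Verstra\"ete~\cite{MV}, who credit the proof to GPT-6 Astra, showed that an Eulerian digraph of average out-degree $d$ has a directed path of length at least $d$, as part of a theorem on oriented trees (see also~\cite{RS}). Bai and Wu~\cite{BW} then proved the Bollob\'as--Scott conjecture on heavy cycles, a bound with an absolute constant factor, and gave a randomized algorithm for it.

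Our walk can be viewed as a constructive dual of the argument in~\cite{MV}. Averaging over prefixes of a random order, and interpolating linearly between in-neighbors and out-neighbors, both appear there (\S3 and Lemma~5.1). That argument bounds the lengths of longest paths in vertex subsets. Here we need a distribution that can be sampled, with every edge frequency and both endpoint distributions prescribed, and with arbitrary behavior inside slates.

\subsection{Contributions}

The main results are the following.
\begin{enumerate}
    \item We decompose the candidate set of any succession matrix into canonical pieces called {\em knots}. We show that a matrix comes from a profile if and only if its restriction to each of these pieces does, and that exactly faithful generation is exponential only in the size of the largest knot (Theorem~\ref{thm:main}).
    \item The tool is a new autocomplete method, \CrossOut, which joins the pieces without altering any succession frequency (Theorem~\ref{thm:crossout}).
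    \item The constant in the definition of a knot is optimal. With any larger constant, the problem is NP-hard for knots of size two. It is also NP-hard when every stopping weight exceeds $0.99$. In particular, unless $\mathrm{NP}=\mathrm{RP}$, there is no efficient implementation of \MaxEntropy (Theorem~\ref{thm:hard}).
    \item \CrossOut comes within about one nat per slate visited of the maximum entropy (Theorem~\ref{thm:entropy}), and it degrades gradually beyond the threshold (Corollary~\ref{cor:bullet}).
\end{enumerate}
As a by-product, we obtain a random path in any Eulerian digraph on $m$ vertices that uses each arc with probability exactly $1/m$ (Corollary~\ref{cor:euler}).

\section{Preliminaries}\label{sec:prelims}

\paragraph{Ballots}
Let $\C$ be a set of $m$ candidates and put $\C^\star=\C\cup\{\star\}$. A {\em ballot} $\sigma$ is a nonempty string of distinct candidates, read with $\star$ at each end, and $ij\in\sigma$ means that $j$ comes directly after $i$. A {\em bullet vote} has length one. We identify a profile with its empirical distribution on ballots.

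\paragraph{Flows}
Throughout, $M=(m_{ij})$ is an irreducible row-stochastic matrix on $\C^\star$ with rational entries and zero diagonal. We do not assume that it comes from a profile. If $\pi$ is its stationary vector, its {\em flow} $Y$ has entries $y_{ij}=\pi_i m_{ij}/\pi_\star$. Row $i$ and column $i$ of $Y$ both sum to $\mu_i=\pi_i/\pi_\star$, and $M$ is recovered by normalizing rows. For $D\subseteq\C^\star$ we write $y(i,D)=\sum_{j\in D}y_{ij}$ and $y(D,i)=\sum_{j\in D}y_{ji}$.

A distribution on ballots is {\em faithful} if $\P(ij\in\sigma)=y_{ij}$ for all $i,j\in\C^\star$. This is equivalent to having succession matrix $M$~\cite[Appendix~A]{DT}. It fixes the first- and last-place shares, the mention frequencies $\mu_i$, the stopping weights $T_i=m_{i\star}$, and the mean length $L=\sum_{i\in\C}\mu_i$. We call $M$ {\em realizable} if a faithful distribution exists. The conditions are linear and rational, so this holds exactly when $M$ is the succession matrix of a profile.

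\paragraph{Complexity}
Let $|M|$ be the bit length of $M$. An {\em efficient generator} for a class of matrices is a randomized algorithm that takes a realizable $M$ in the class and $\delta>0$, runs in time polynomial in $|M|$ and $1/\delta$, and outputs a ballot with
\begin{equation}\label{E:approx}
\sum_{i,j\in\C^\star}\bigl|\P(ij\in\sigma)-y_{ij}\bigr|\le\delta.
\end{equation}
We will use the theorem of Fortune, Hopcroft, and Wyllie~\cite{FHW} that the following problem is NP-complete: given a digraph and distinct vertices $s_1,t_1,s_2,t_2$, decide whether there is a {\em linkage}, meaning a pair of vertex-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

\section{Slates, runs, and knots}\label{sec:knots}

For a nonempty set $B\subseteq\C$ and $i\in B$, the frequencies of {\em entering} and {\em exiting} $B$ at $i$ are
$$e_i^B=y(\C^\star\setminus B,\,i),\qquad x_i^B=y(i,\,\C^\star\setminus B).$$
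In particular $e_i^\C=y_{\star i}$ and $x_i^\C=y_{i\star}$.

\begin{definition}[Run law]
A {\em run} in $B$ is a ballot that uses only names from $B$. A {\em run law} for $B$ assigns weights $\rho(\tau)\ge0$ to these runs so that, for all $i,j\in B$, the runs beginning with $i$ have total weight $e_i^B$, those ending with $i$ have total weight $x_i^B$, and those containing $ij$ have total weight $y_{ij}$.
\end{definition}

A run law for $\C$ is a faithful distribution. A singleton $\{i\}$ always has a run law, which puts weight $\mu_i$ on its only run. If $M$ is realizable then every $B$ has a run law: let $\rho(\tau)$ be the probability that $\tau$ occurs on a faithful ballot as a maximal block of consecutive names from $B$.

\begin{remark}[Restriction]\label{rem:restrict}
Merge all candidates outside $B$ into $\star$, discard the loop this creates at $\star$, and divide by $\sum_{i\in B}e_i^B$, which is positive by irreducibility. The result is the flow of an irreducible matrix with candidate set $B$. Up to this scaling, subsets of $B$ keep their entry frequencies, exit frequencies, and run laws. So any construction for $\C$ applies equally to $B$.
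\end{remark}

\begin{definition}[Light partition, knot, width]\label{def:light}
Let $\kappa\ge1$ be rational. A partition of $B$ into {\em slates} is {\em $\kappa$-light} if
$$y(i,D)\le\kappa\, x_i^B\qquad\text{and}\qquad y(D,i)\le\kappa\, e_i^B$$
for every $i\in B$ and every slate $D$ not containing $i$. We call $B$ a {\em $\kappa$-knot} if the graph of positive successions within $B$ is strongly connected and $B$ has no $\kappa$-light partition into two or more slates. The {\em width} $b_\kappa(M)$ is the largest size of a $\kappa$-knot. We omit $\kappa$ when it equals $1$.
\end{definition}

For $B=\C$, lightness says that a voter who has just ranked $i$ is at least as likely to stop as to go on to any one rival slate, and that the same holds when ballots are read backwards. Condition~\eqref{E:simple} says that the partition into singletons is light. This does not force ballots to be short. Any distribution that is invariant under relabeling candidates has $y_{ij}=\frac{L-1}{m(m-1)}\le\frac1m=y_{i\star}=y_{\star j}$, even when $L=m$.

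\begin{proposition}[Knot decomposition]\label{prop:tree}
The maximal $\kappa$-knots partition $\C$. They are the leaves of a tree of subsets with root $\C$, computable in polynomial time, in which each internal node is split into two or more children, either by strongly connected components or by a $\kappa$-light partition. Any $\kappa$-knot contained in a set $B$ lies within one slate of every $\kappa$-light partition of $B$.
\end{proposition}

\begin{proof}
Each $B$ has a finest $\kappa$-light partition. To find it, begin with singletons, and whenever a pair $(i,D)$ violates lightness, merge $D$ with the slate of $i$. Enlarging $D$ can only increase $y(i,D)$ and $y(D,i)$, so by induction the current partition refines every $\kappa$-light partition of $B$. The process ends after fewer than $|B|$ mergers.

Starting from $\C$, split each set into strongly connected components if it has more than one, and otherwise by its finest $\kappa$-light partition if that is nontrivial. The leaves are $\kappa$-knots.

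Now let $K\subseteq B$ be a $\kappa$-knot. It lies in one strongly connected component of $B$. Since $e_i^K\ge e_i^B$ and $x_i^K\ge x_i^B$, a $\kappa$-light partition of $B$ restricts to a $\kappa$-light partition of $K$, which must be trivial. Hence every $\kappa$-knot lies in a leaf.
\end{proof}

We can now state the main theorem.

\begin{theorem}[Threshold for faithful generation]\label{thm:main}
\leavevmode
\begin{enumerate}
\item $M$ is realizable if and only if each maximal knot has a run law. In time $2^{O(b(M))}\,|M|^{O(1)}$ one can decide whether this holds and, if so, prepare an exactly faithful generator that uses $O(m^2)$ arithmetic operations per ballot.
\item For every fixed $\kappa>1$, realizability is NP-complete for matrices with $b_\kappa(M)\le2$, and this class has no efficient generator unless $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{theorem}

Part (1) gives polynomial time up to width $O(\log m)$. Acyclic matrices and matrices satisfying~\eqref{E:simple} have width one. We prove part (1) in \S\ref{sec:crossout} and turn to part (2) in \S\ref{sec:hard}.

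\section{Autocomplete with crossing out}\label{sec:crossout}

\subsection{The walk}

Fix a light partition $\Sl$ of $\C$ into $q\ge2$ slates, and a run law for each slate. We write $\rho$ for all of these laws together, and $e_i,x_i$ for the entry and exit frequencies of $i$ relative to its own slate. To {\em enter at $k$} means to append to the ballot a run $\tau$ beginning with $k$, drawn with probability $\rho(\tau)/e_k$. This run becomes the {\em current run}.

Let $\tau$ be a run of positive weight in slate $B$, with first name $j$ and last name $i$. For $D$ equal to $\star$ or to a slate other than $B$, put
$$\alpha_\tau(D)=\frac{y(D,j)}{e_j},\qquad \omega_\tau(D)=\frac{y(i,D)}{x_i}.$$
These are probability vectors describing what should come before and after $\tau$. For a slate $D\ne B$ and $0\le t\le 1$, the {\em crossing-out weight} is
$$\beta_\tau(D,t)=(1-t)\bigl[\alpha_\tau(\star)-\alpha_\tau(D)\bigr]+t\,\bigl[\omega_\tau(\star)-\omega_\tau(D)\bigr].$$
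Lightness makes both brackets nonnegative, and this is its only role in the proof.

\begin{definition}[\CrossOut]
Choose a candidate $k$ with probability $y_{\star k}$ and enter at $k$. Declare all other slates {\em open}. In each round $r=1,\dots,q-1$, if the current run $\tau$ ends with $i$, take one of the following actions with probability proportional to its weight.
\begin{enumerate}
\item {\em Move} to a candidate $k$ in an open slate, with weight $y_{ik}/x_i$. Close the current slate and enter at $k$. The slate of $k$ is now current and no longer open.
\item {\em Cross out} an open slate $D$, with weight $\beta_\tau(D,r/q)$. Close $D$ and leave the ballot unchanged.
\end{enumerate}
After the last round no slate is open. Output the ballot.
\end{definition}

No slate is entered twice, so the output is a valid ballot. The proof below shows that the weights never all vanish at a state that can be reached.

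\begin{example}
Take equal shares of the ballots $123$, $321$, and $2$, with singleton slates. All nonzero entries of $Y$ equal $\frac13$. Here \CrossOut picks an open candidate uniformly, ranks it if it is adjacent to the current one in the order $1,2,3$, and crosses it out otherwise. The output is uniform on
$$123,\quad 12,\quad 21,\quad 23,\quad 32,\quad 321,$$
which is faithful. By comparison, the self-avoiding rule \SARW of~\cite{DT} produces the succession $12$ with probability $\frac16$, half of its target.
\end{example}

\begin{theorem}[Exact fidelity]\label{thm:crossout}
For any light partition and any run laws for its slates, \CrossOut is faithful.
\end{theorem}

\begin{proof}
A {\em state} is a pair $(\tau,R)$, where $\tau$ is a run of positive weight and $R$ is a set of slates, the closed ones, that does not include the slate $B$ of $\tau$. We will compute the probability of every state.

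Fix $\tau$ and drop it from subscripts. Put $a(t)=(1-t)\alpha(\star)+t\,\omega(\star)$ and $\Delta(D)=\omega(D)-\alpha(D)$. Then
\begin{equation}\label{E:beta}
\beta(D,t)+\alpha(D)=a(t)-t\,\Delta(D),\qquad \beta(D,t)+\omega(D)=a(t)+(1-t)\Delta(D).
\end{equation}
Since $\alpha$ and $\omega$ both sum to one, the sum of $\Delta(D)$ over all slates $D\ne B$ is $\alpha(\star)-\omega(\star)$, which is minus the slope of $a$. So if $|R|=r$ and $U$ is the set of $q-1-r$ open slates, the following two expressions agree:
$$\phi(\tau,R):=a\Bigl(\frac rq\Bigr)-\frac1q\sum_{D\in R}\Delta(D)\;=\;a\Bigl(\frac{r+1}q\Bigr)+\frac1q\sum_{D\in U}\Delta(D).$$
Summing the first identity in~\eqref{E:beta} over $R$, and the second over $U$, gives
\begin{align}
\sum_{D\in R}\Bigl[\beta\bigl(D,\tfrac rq\bigr)+\alpha(D)\Bigr]&=r\,\phi(\tau,R),\label{E:in}\\
\sum_{D\in U}\Bigl[\beta\bigl(D,\tfrac{r+1}q\bigr)+\omega(D)\Bigr]&=(q-1-r)\,\phi(\tau,R).\label{E:out}
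\end{align}

We claim that for every state with $|R|=r$,
\begin{equation}\label{E:law}
\P\bigl(\text{the state after $r$ rounds is }(\tau,R)\bigr)=\rho(\tau)\,\phi(\tau,R)\Big/\binom{q-1}{r}.
\end{equation}
For $r=0$, both sides equal $\rho(\tau)\alpha_\tau(\star)$. Suppose that~\eqref{E:law} holds for some $r\le q-2$. The left side of~\eqref{E:out} is the total weight of the actions available at $(\tau,R)$. So if all of these weights vanish, the state has probability zero. In every case, the probability of reaching $(\tau,R)$ and then taking a given action of weight $w$ is
\begin{equation}\label{E:action}
c_r\,\rho(\tau)\,w,\qquad\text{where}\quad c_r=\frac{1}{(q-1-r)\binom{q-1}{r}}=\frac{r!\,(q-2-r)!}{(q-1)!}.
\end{equation}
The runs ending with $i$ have total weight $x_i$. Hence if $i$ and $k$ lie in different slates, neither belonging to $R$,
\begin{equation}\label{E:move}
\P(\text{the walk moves from $i$ to $k$ when the closed set is $R$})=c_r\,y_{ik}.
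\end{equation}

Now consider a state $(\tau',R')$ with $|R'|=r+1$, and let $k$ be the first name of $\tau'$. It is reached by closing some $D\in R'$ in round $r+1$. One way is to cross out $D$ at $(\tau',R'\setminus\{D\})$, which by~\eqref{E:action} has probability $c_r\,\rho(\tau')\,\beta_{\tau'}(D,\frac{r+1}q)$. The other is to move from a candidate in $D$ to $k$ and then draw $\tau'$, which by~\eqref{E:move} has probability
$$c_r\,y(D,k)\,\frac{\rho(\tau')}{e_k}=c_r\,\rho(\tau')\,\alpha_{\tau'}(D).$$
Summing over $D\in R'$ and applying~\eqref{E:in} gives $(r+1)\,c_r\,\rho(\tau')\,\phi(\tau',R')$. Since $(r+1)c_r=1/\binom{q-1}{r+1}$, this proves~\eqref{E:law}.

It remains to read off the successions. First places are correct by construction. For $i$ and $k$ in different slates, summing~\eqref{E:move} over $R$ gives
$$\P(ik\in\sigma)=y_{ik}\sum_{r=0}^{q-2}\binom{q-2}{r}c_r=y_{ik}\sum_{r=0}^{q-2}\frac1{q-1}=y_{ik}.$$
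The walk therefore enters at $k$ with total probability $e_k$. So each run $\tau$ is drawn with probability $\rho(\tau)$, and the successions within slates are correct. Finally, after $q-1$ rounds we have $U=\emptyset$ and $\phi=a(1)=\omega_\tau(\star)$. By~\eqref{E:law}, the ballot ends with $i$ with probability $y_{i\star}$.
\end{proof}

\begin{remark}
It follows that any profile with a light partition has the same succession matrix as a profile in which no voter ever leaves a slate and returns to it. For such partitions, succession data alone can never show that voters interleave the slates.
\end{remark}

\subsection{From knots to ballots}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
We have seen that run laws are necessary. For the converse and the algorithm, we work upward through the tree of Proposition~\ref{prop:tree}. At each node we build a run law, together with a way to sample from it given the first name.

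For a leaf $B$, form the Held--Karp graph~\cite{HK}, whose vertices are a source, a sink, and the pairs $(S,i)$ with $i\in S\subseteq B$. It has an arc labeled $\star k$ from the source to $(\{k\},k)$, an arc labeled $ik$ from $(S,i)$ to $(S\cup\{k\},k)$ for $k\in B\setminus S$, and an arc labeled $i\star$ from $(S,i)$ to the sink. This graph is acyclic, and its source--sink paths are the runs in $B$. So a run law exists if and only if there is a nonnegative source--sink flow with totals $e_k^B$, $y_{ik}$, $x_i^B$ on the labels $\star k$, $ik$, $i\star$. This is a linear program with $2^{O(|B|)}$ variables and constraints. From a solution, we sample a run beginning with $k$ by starting at $(\{k\},k)$ and following arcs in proportion to their flow, using $O(|B|^2)$ operations.

For an internal node, Remark~\ref{rem:restrict} lets us assume that the node is $\C$. If its children form a light partition, we use Theorem~\ref{thm:crossout}. If they are strongly connected components, we enter at $k$ with probability $y_{\star k}$. After each run, ending with $i$ say, we stop with probability $y_{i\star}/x_i$ or enter at a candidate $k$ of another component with probability $y_{ik}/x_i$. No component can recur. By induction along a topological order of the components, we enter at each $k$ with probability $e_k$, so this walk is faithful too. In both cases, conditioning on the first name amounts to fixing the initial choice of $k$.

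In producing one ballot, each node of the tree is called at most once. With the sums $y(i,D)$ and $y(D,i)$ precomputed, a node with $q$ children uses $O(qm)$ operations of its own. The tree has fewer than $2m$ nodes, so the total is $O(m^2)$.
\end{proof}

\section{Properties}\label{sec:properties}

\subsection{Entropy}

Fidelity alone does not make a useful generator. By Carath\'eodory's theorem, every realizable matrix has a faithful distribution supported on at most $(m+1)^2$ ballots, and such a distribution offers little variety. We therefore compare \CrossOut with the \MaxEntropy distribution $\nu_0$, which has the largest Shannon entropy $H$ among faithful distributions. Logarithms are natural.

\begin{theorem}[Entropy guarantee]\label{thm:entropy}
Let $M$ be realizable, fix a light partition of $\C$, and let $\Lambda=\sum_i e_i\le L$ be the mean number of runs on a ballot. If each slate is given its run law of maximum entropy, then the \CrossOut distribution $\nu$ satisfies
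$$H(\nu)\ge H(\nu_0)-\Lambda-\log\Lambda.$$
\end{theorem}

The loss has no dependence on $m$ beyond $\Lambda$, while $H(\nu_0)$ can be of order $L\log m$. The idea is that the slates closed at the time of a move form a prefix of a uniformly random order, and losing those options costs at most one nat on average. Details are in Appendix~\ref{sec:entropy-details}.

\subsection{Partitions that are not light}

One may prefer to prescribe the slates, for example by party. The walk then applies after adding some bullet votes.

\begin{corollary}\label{cor:bullet}
Let $M$ be realizable and take any partition of $\C$ into two or more slates. Put
$$\eta_i=\max_{D\not\ni i}\,\max\bigl\{0,\ y(i,D)-y_{i\star},\ y(D,i)-y_{\star i}\bigr\},\qquad \eta=\sum_i\eta_i,$$
where $D$ ranges over slates. From run laws for the slates, \CrossOut generates ballots with $\P(ij\in\sigma)=y_{ij}/(1+\eta)$ for all candidates $i,j$. If the partition is $\kappa$-light, then $\eta\le2(\kappa-1)$.
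\end{corollary}

\begin{proof}
Add $\eta_i$ to $y_{\star i}$, to $y_{i\star}$, and to the weight of the one-name run $i$. Then divide everything by $1+\eta$. The partition is light for the new flow, so Theorem~\ref{thm:crossout} applies. For the last claim, $\eta_i\le(\kappa-1)(y_{\star i}+y_{i\star})$.
\end{proof}

Thus the relative frequencies of all successions between candidates are still exactly preserved.

\subsection{Paths in Eulerian digraphs}

Here a digraph is {\em Eulerian} if in-degree equals out-degree at every vertex. Opposite arcs are allowed, but loops and parallel arcs are not.

\begin{corollary}\label{cor:euler}
In an Eulerian digraph on $m$ vertices, one can sample in $O(m^2)$ operations a directed path whose first and last vertices are each uniformly distributed and which contains every arc with probability exactly $1/m$. Consequently:
\begin{enumerate}
\item for any real arc weights with total $W$, some directed path has weight at least $W/m$;
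\item if the average out-degree is $d$, a directed path with at least $d$ arcs can be found in expected polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $y_{ij}=1/m$ on each arc and $y_{\star i}=y_{i\star}=1/m$, so that~\eqref{E:simple} holds. The sampled path has expected weight $W/m$. Its number of arcs $X$ is an integer less than $m$ with mean $d$, and $d-(\lceil d\rceil-1)\ge1/m$. Hence $\P(X\ge d)\ge1/m^2$.
\end{proof}

Both bounds are attained by complete digraphs with unit weights. Statement (1) extends the undirected theorem of~\cite{FMR}, and it can also be obtained by inserting weights into the argument of~\cite{MV}. Statement (2) makes the path case of~\cite{MV} algorithmic.

\section{Beyond the threshold}\label{sec:hard}

The characterization in Theorem~\ref{thm:main}(1) can fail as soon as a single lightness inequality is relaxed.

\begin{example}
For two candidates and $N\ge2$, take $Y$ proportional to
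$$\bordermatrix{ & \star & 1 & 2\cr \star & 0 & N & 2N+1\cr 1 & N+1 & 0 & N+1\cr 2 & 2N & N+2 & 0\cr}.$$
The only violation of~\eqref{E:simple} is $y_{21}=(1+\frac2N)\,y_{\star1}$. The matrix is not realizable, because every ballot containing $12$ begins with $1$, while $y_{12}>y_{\star1}$.
\end{example}

This obstruction is easy to detect, so one might hope to pass the threshold by checking a few additional conditions. The next theorem rules that out.

\begin{theorem}[Hardness]\label{thm:hard}
Fix a rational $0<\epsilon\le1$. For each of the following classes of matrices, realizability is NP-complete, and there is no efficient generator unless $\mathrm{NP}=\mathrm{RP}$.
\begin{enumerate}[label=(\roman*)]
\item $\C$ has a $(1+\epsilon)$-light partition into two pairs and singletons.
\item The partition of $\C$ into singletons is $(3+\epsilon)$-light.
\item Every stopping weight is at least $1-\epsilon$.
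\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:tree}, the matrices in (i) have $b_{1+\epsilon}\le2$, so Theorem~\ref{thm:main}(2) follows. Class (iii) shows why lightness has to look in both directions: even a very strong condition on how ballots stop is not enough without a condition on how they start.

For (i) and (ii), the idea is to arrange that four candidates $1,2,3,4$ appear on every ballot, almost always in cyclic order, while the reversed succession $43$ has a small positive frequency. A ballot containing $43$ can pick up both $1$ and $2$ only by taking two disjoint routes through the remaining candidates. Details are in Appendix~\ref{sec:hard-details}.

\section{Conclusion}

We have shown that the difficulty of rebuilding a profile from its succession matrix is confined to its knots. Successions between different knots are reproduced exactly by walks with explicit probabilities, and the comparison with $\star$ that defines a knot cannot be loosened by any constant factor without making the problem NP-hard. This sharpness is a worst-case statement, and particular matrices of large width may still be easy.

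One limitation is that we have not measured the width of observed elections. A single knot can contain every candidate, in which case Theorem~\ref{thm:main} saves nothing and one must settle for Corollary~\ref{cor:bullet}. Since the knots are cheap to compute, comparing them with parties and alliances in real data is a natural next step. On the theoretical side, the complexity remains open for matrices whose singleton partition is $\kappa$-light with $1<\kappa\le3$.

\appendix

\section{Details on entropy}\label{sec:entropy-details}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $p_i=x_i-y_{i\star}$ be the flow from $i$ to other slates, so that $\sum_ip_i=\Lambda-1$. Omitting terms of weight zero, define
$$H_0=\sum_k y_{\star k}\log\frac1{y_{\star k}}+\sum_{i,k}y_{ik}\log\frac{p_i}{y_{ik}},\qquad h(\rho)=\sum_\tau\rho(\tau)\log\frac{e_{j(\tau)}}{\rho(\tau)},$$
where $i,k$ range over candidates in different slates and $j(\tau)$ is the first name of $\tau$. The entry frequencies are fixed, so $h$ is maximized by the maximum-entropy run laws $\rho^*$.

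We first bound $H(\nu_0)$ from above. Each ballot splits uniquely into maximal runs. Let $\rho$ be the run laws that $\nu_0$ induces in this way. Define a measure $\gamma$ on sequences of runs as follows. Enter at $k$ with probability $y_{\star k}$, drawing runs from $\rho$. After a run ending with $i$, stop with probability $1/\Lambda$, and otherwise enter at a candidate $k$ of another slate with probability $y_{ik}/p_i$. If $p_i=0$, the continuing mass is discarded. The total mass of $\gamma$ is at most one, so Gibbs' inequality and the faithfulness of $\nu_0$ give
\begin{align*}
H(\nu_0)\le\mathbb E_{\nu_0}[-\log\gamma]&=H_0+h(\rho)+\log\Lambda+(\Lambda-1)\log\frac{\Lambda}{\Lambda-1}\\
&\le H_0+h(\rho^*)+\log\Lambda+1.
\end{align*}

We next bound $H(\nu)$ from below, with a random-order estimate in the style of~\cite{Rad}. Write the output of \CrossOut as $J_1,\tau_1,\dots,J_q,\tau_q$, where $J_s$ is the first name of the $s$th run $\tau_s$, and both are blank if there is no such run. Apply the chain rule to this sequence. The term for $J_1$ is the first sum in $H_0$, and the terms for the runs add up to $h(\rho^*)$.

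For $s\ge2$, we can only decrease the term for $J_s$ by conditioning on more. Condition on the whole history before the round in which the $s$th run is entered, and on the fact that this round is a move. (If there is no such round, condition on the entire history.) If the ballot then ends with $i$ and the closed set is $R$, we have $J_s=k$ with probability $y_{ik}/p_i(R)$, where $p_i(R)$ is the flow from $i$ to the open slates. By~\eqref{E:move}, the terms for $J_2,\dots,J_q$ add up to at least
$$\sum_{i,k}\sum_R c_{|R|}\,y_{ik}\log\frac{p_i(R)}{y_{ik}}=\sum_{i,k}y_{ik}\log\frac{p_i}{y_{ik}}+\sum_i\sum_{D\not\ni i}\sum_R c_{|R|}\,y(i,D)\log\frac{p_i(R)}{p_i},$$
where $R$ ranges over sets of slates that omit the two slates involved in the move.

Fix $i$. The coefficient $c_{|R|}$ is the probability that $R$ is exactly the set preceding $D$ in a uniformly random order of the $q-1$ slates not containing $i$. For any one order, $p_i(R)$ is the flow from $i$ to $D$ and the slates after it. The sum over $D$ is then an upper Riemann sum for $\int_0^{p_i}\log(z/p_i)\,dz=-p_i$. Averaging over orders and summing over $i$, we get
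$$H(\nu)\ge H_0+h(\rho^*)-(\Lambda-1).$$
Comparing the two bounds proves the theorem.
\end{proof}

\section{Details on hardness}\label{sec:hard-details}

This appendix proves Theorem~\ref{thm:hard}. Realizability is in NP, since we can guess a support of at most $(m+1)^2$ ballots and solve a linear program.

\subsection{Setup}

Let $G=(V,E)$, with terminals $s_1,t_1,s_2,t_2$, be an instance of the linkage problem. We may assume that $G$ has no loops or parallel arcs. We may also assume that it has directed paths $Q_1$ from $s_1$ to $t_1$ and $Q_2$ from $s_2$ to $t_2$, since otherwise there is plainly no linkage. Fix such paths, which may intersect. Put $g=|V|$ and $N=\lceil(g+1)/\epsilon\rceil$.

The candidates are $V\sqcup\{1,2,3,4\}$. We build a list of strings, which in all three cases starts with
\begin{itemize}
\item one copy of $1234uv$ for each arc $uv\in E$; \quad and
\item $N$ copies of $1234u$ for each $u\in V$.
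\end{itemize}

\paragraph{Classes (i) and (ii)}
Add one copy of the {\em special string} $1\,Q_1\,43\,Q_2\,2$. Add $N$ copies each of $1234$, of $3412$, and of $u3412$ for every $u\in V$. If the list now has $n_0$ strings, put $K=\lceil n_0/\epsilon\rceil$. For (i), add $K$ copies each of $2341$ and $4123$. For (ii), add $K$ copies of each of the four cyclic rotations of $1234$.

\paragraph{Class (iii)}
Add one copy of the special string $Q_1\,43\,Q_2\,21$. Then add the strings $1234$, $123$, $12$, $1$ in that order, giving each $\lceil1/\epsilon\rceil$ times as many copies as there are strings already listed.

\medskip

In each case the total number $n$ of strings is polynomial in $g$. Let $y_{ij}$ be the number of occurrences of $ij$ in the list, divided by $n$. Each string is a closed walk through $\star$ with no immediate repetition, so $Y$ is the flow of an irreducible matrix $M$ with zero diagonal. Only the special string can fail to be a ballot.

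\subsection{The matrices lie in the stated classes}

For (i), take the slates $\{2,3\}$, $\{4,1\}$, and the singletons of $V$. Every candidate is first in at least $N$ strings and last in at least $N$ strings. The number of successions in either one direction between a vertex $u\in V$ and any one other slate is at most $N+g\le(1+\epsilon)N$. This verifies every inequality that involves a member of $V$. The only successions between the two pairs are $43$, $12$, and $34$. The first occurs once. The other two occur at most $K+n_0\le(1+\epsilon)K$ times each, while each of $1\star$, $\star2$, $3\star$, $\star4$ occurs at least $K$ times. So the partition is $(1+\epsilon)$-light.

For (ii), the same bounds handle $43$ and the successions involving $V$. Each of $12,23,34,41$ occurs at most $3K+n_0\le(3+\epsilon)K$ times, and each of $1,2,3,4$ is first in at least $K$ strings and last in at least $K$ strings.

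For (iii), a vertex $u\in V$ is last at least $N$ times and is followed by a candidate at most $g+1\le\epsilon N$ times. A candidate $i\in\{1,2,3,4\}$ is followed by a candidate only in strings listed before the prefix of $1234$ that ends with $i$. Thus every stopping weight is at least $1/(1+\epsilon)\ge1-\epsilon$.

\subsection{A linkage gives a profile}

Suppose that $Q_1',Q_2'$ is a linkage. Substitute these paths for $Q_1,Q_2$ in the special string, which makes it a ballot. For each arc $uv$ of $Q_1$, and for each arc $uv$ of $Q_2$, lengthen one copy of $1234u$ to $1234uv$. For each arc $uv$ of $Q_1'$ or $Q_2'$, shorten one copy of $1234uv$ to $1234u$. There are enough copies, because we lengthen at most twice for each $u$ and shorten at most once for each arc.

These changes restore the count of every arc of $G$. The lengthenings along $Q_\ell$ have the net effect of moving one last place from $s_\ell$ to $t_\ell$, and the shortenings along $Q_\ell'$ move it back. No other count changes. We obtain a profile of $n$ ballots with flow $Y$.

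\subsection{A nearly faithful ballot gives a linkage}

Suppose that a random ballot $\sigma$ satisfies~\eqref{E:approx}. We show that with probability at least $1/n-5\delta$ it displays a linkage. Call $\sigma$ {\em supported} if it uses only successions with $y_{ij}>0$. This fails with probability at most $\delta$.

In cases (i) and (ii), every listed string contains each of $1,2,3,4$ exactly once, so $\mu_1=\dots=\mu_4=1$. By~\eqref{E:approx}, the probability that $\sigma$ omits any of the four is at most $\delta$. Also $y_{43}=1/n$. So with probability at least $1/n-3\delta$, the ballot is supported, ranks all four, and contains $43$. The only candidate that can precede $1$ is $4$, which is followed by $3$, so $1$ is first. The only candidate that can follow $2$ is $3$, which is preceded by $4$, so $2$ is last. Hence
$$\sigma=1\,Q_1'\,43\,Q_2'\,2$$
for disjoint strings $Q_1',Q_2'$ in $V$, which are nonempty because $y_{14}=y_{32}=0$. Within $V$, only $s_1$ can follow $1$, only $t_1$ can precede $4$, only $s_2$ can follow $3$, and only $t_2$ can precede $2$. All supported successions within $V$ are arcs of $G$. So $Q_1',Q_2'$ is a linkage.

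In case (iii), we have $y_{\star s_1}=y_{43}=y_{21}=1/n$, and a supported ballot begins with $1$ or with $s_1$. If it begins with $1$, then it is $1$ or $12$ or begins with $123$, so it contains neither $43$ nor $21$. Consider the event that $\sigma$ is supported and contains $43$, and the event that it is supported and contains $21$. Each has probability at least $1/n-2\delta$. Both are contained in the event that $\sigma$ begins with $s_1$, which has probability at most $1/n+\delta$. They therefore occur together with probability at least $1/n-5\delta$. When they do, $1$ is last, since only $2$ can follow it. Hence $\sigma=Q_1'\,43\,Q_2'\,21$, where $Q_1'$ begins with $s_1$, and $Q_1',Q_2'$ is a linkage as before.

\subsection{Completing the proof}

Taking $\delta=0$ shows that $M$ is realizable if and only if $G$ has a linkage, which proves NP-completeness.

Now suppose that one of the three classes has an efficient generator. Run it on $M$ with $\delta=1/(6n)$, halting it if it exceeds its time bound, and accept if the output displays a linkage. We never accept when there is no linkage. When there is one, $M$ is realizable and we accept with probability at least $1/(6n)$. Repeating $6n$ times raises this above $1/2$. So the linkage problem is in RP, and $\mathrm{NP}=\mathrm{RP}$. \qed

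\end{document}
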